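# A sign-counting proof of Khatri–Rao subspace identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Ma, Fu, Chan and Chi showed that, with $N\ge 2$ sensors and $K$ quasi-stationary sources whose variance profiles are linearly independent, their Khatri–Rao (KR) subspace criterion identifies the columns of every full-Kruskal-rank mixing matrix from exact noise-free covariances if and only if $K\le 2N-2$. This note gives a simpler, self-contained proof. A spurious solution of the criterion yields an equality between two sums of squares. Comparing their zeros shows that the solution needs $N$ positive and $N-1$ negative coefficients, and hence $2N-1$ sources. No rank inequality, tensor uniqueness theorem or induction is used. The converse is a dimension count for Hankel matrices.

*Keywords:* Khatri–Rao subspace; Blind identification; Kruskal rank; Sums of squares

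## 1. Introduction

This note concerns the identifiability of linear mixtures of quasi-stationary sources. In the noise-free setting, one observes local covariances

$$
\mathbf R_m=\mathbf A\,\mathrm{Diag}(\mathbf d_m)\,\mathbf A^H,\qquad m=1,\dots,M, \tag{1}
$$

and wishes to recover the columns of $\mathbf A=[\mathbf a_1,\dots,\mathbf a_K]\in\mathbb C^{N\times K}$ up to scaling. Lee et al. [1] proposed to find them one at a time, by searching for vectors $\mathbf a$ such that $\mathbf a\mathbf a^H$ lies in the span of the $\mathbf R_m$. Their identifiability theorem [1, Theorem 1] states that, under the two assumptions recalled in Section 2, $K\le 2N-2$ is exactly the range in which this search is guaranteed to have no false solutions.

Earlier proofs of the sufficiency of this bound follow two main routes. The first counts ranks. The proof in [1] divides the columns into two blocks and compares the ranks of two matrix products, in two cases. The shortest version that I know invokes Sylvester's rank inequality. It goes back in substance to Kruskal [2], and is part of the uniqueness theory of tensor decompositions in which one factor has full column rank [3,4].

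The second route treats the claim as a statement about general product vectors. Ha and Kye [5, Theorem 3.2] prove such a statement for any number of factors, attributing the two-factor case to Chen and Đoković. Lovitz and Petrov [6] derive it from a matroid splitting theorem. There are also newer proofs of Kruskal's full theorem [7–9], which address a harder problem than the one considered here.

Neither route uses the fact that $\mathbf a\mathbf a^H$ is positive semidefinite. The contribution of this note is a proof in which that fact replaces the rank computation. Sorting a linear relation by the signs of its coefficients is an old device, familiar from Radon's theorem, and Casazza, Pinkham and Tuomanen [10, Proposition 2.3] apply it to dependent outer products. The step taken here is to compare the spans of the two sign classes and read off the threshold as $2N-1=N+(N-1)$. I am not aware of an earlier proof of the theorem along these lines.

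For necessity, I replace the two Fourier bases constructed in [1] with a dimension count for Vandermonde vectors. That idea is not new. It underlies the bound for uniform linear arrays in [11] and the sharpness examples in [5, Section 3]; see also [12] for the sharpness of Kruskal's inequality.

Section 2 sets up the model. Section 3 states and proves the theorem, and then compares the proof with the rank arguments. Section 4 concludes. The appendices contain two remarks on the statement of the theorem, neither of which is needed in the proof.

*Notation:* The superscripts $*$, $T$ and $H$ stand for conjugate, transpose and conjugate transpose, and $j=\sqrt{-1}$. The range of $\mathbf X$ is $\mathcal R(\mathbf X)$. The operator $\mathrm{vec}$ stacks columns, so that $\mathrm{vec}(\mathbf a\mathbf a^H)=\mathbf a^*\otimes\mathbf a$. The matrix with columns $\mathbf a_k^*\otimes\mathbf a_k$ is written $\mathbf A^*\odot\mathbf A$.

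## 2. Background

### 2.1. Model assumptions

We work with model (1) under the following assumptions, which are (A4) and (A5) in [1].

**(A1)** Every set of at most $N$ columns of $\mathbf A$ is linearly independent; that is, $\mathbf A$ has full Kruskal rank.

**(A2)** The matrix $\boldsymbol\Psi=[\mathbf d_1,\dots,\mathbf d_M]^T\in\mathbb C^{M\times K}$ of source variances has rank $K$.

### 2.2. The KR subspace

Vectorizing (1) gives

$$
\mathbf Y=[\mathrm{vec}(\mathbf R_1),\dots,\mathrm{vec}(\mathbf R_M)]=(\mathbf A^*\odot\mathbf A)\boldsymbol\Psi^T .
$$

Let $\mathbf U_s$ consist of the left singular vectors of $\mathbf Y$ that belong to nonzero singular values. By (A2), $\boldsymbol\Psi^T$ maps onto $\mathbb C^K$. Therefore

$$
\mathcal R(\mathbf U_s)=\mathcal R(\mathbf Y)=\mathcal R(\mathbf A^*\odot\mathbf A). \tag{2}
$$

This is the KR subspace.

## 3. Identifiability of the KR subspace criterion

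### 3.1. The criterion and the theorem

The criterion of [1] is the following.

**Criterion 1.** Find $\mathbf a\in\mathbb C^N$ with $\mathbf a^*\otimes\mathbf a\in\mathcal R(\mathbf U_s)$.

By (2), a vector $\mathbf a$ is a solution precisely when

$$
\mathbf a\mathbf a^H=\sum_{k=1}^K\alpha_k\,\mathbf a_k\mathbf a_k^H\qquad\text{for some }\alpha_1,\dots,\alpha_K\in\mathbb C. \tag{3}
$$

Every multiple of a column of $\mathbf A$, including $\mathbf 0$, satisfies (3). Call any other solution *spurious*.

**Theorem 1** (Lee et al. [1]). *Let $N\ge2$, and assume (1) and (A2). The equivalence*

$$
\mathbf a\text{ satisfies Criterion 1}\iff \mathbf a=c\,\mathbf a_k\text{ for some }k\text{ and some }c\in\mathbb C
$$

*holds for every $\mathbf A\in\mathbb C^{N\times K}$ satisfying (A1) if and only if $K\le 2N-2$.*

The statement makes explicit two points that are implicit in [1]. First, $N\ge2$ is needed, since for $N=1$ every vector is a multiple of $\mathbf a_1$. Second, necessity means that *some* admissible $\mathbf A$ has a spurious solution when $K>2N-2$. This is the sense in which it is proved in [1], and Appendix A shows that "some" cannot be replaced by "every".

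**Proof of Theorem 1.** *Sufficiency.* Let $\mathbf a$ be spurious. We show that $K\ge 2N-1$. In (3), put $\beta_k=\mathrm{Re}\,\alpha_k$, and let

$$
P=\{k:\beta_k>0\},\qquad Q=\{k:\beta_k<0\}.
$$

Multiply (3) by $\mathbf x^H$ on the left and $\mathbf x$ on the right, take real parts, and move the negative terms across. For all $\mathbf x\in\mathbb C^N$,

$$
|\mathbf a^H\mathbf x|^2+\sum_{k\in Q}|\beta_k|\,|\mathbf a_k^H\mathbf x|^2=\sum_{k\in P}\beta_k\,|\mathbf a_k^H\mathbf x|^2 . \tag{4}
$$

Each side vanishes exactly when $\mathbf x$ is orthogonal to all the vectors on that side. The two families thus have the same orthogonal complement, and so

$$
\mathrm{span}\big(\{\mathbf a\}\cup\{\mathbf a_k:k\in Q\}\big)=\mathrm{span}\{\mathbf a_k:k\in P\}. \tag{5}
$$

The set $Q$ is nonempty, since otherwise (5) would put a column of $\mathbf A$ on the line spanned by $\mathbf a$, and $\mathbf a$ would not be spurious. By (5), a column indexed by $Q$ is a combination of $|P|$ other columns, so (A1) gives $|P|\ge N$. By (A1) again, the span in (5) is then $\mathbb C^N$, so $1+|Q|\ge N$. Hence

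$$
K\ge|P|+|Q|\ge N+(N-1). \tag{6}
$$

*Necessity.* Let $K\ge 2N-1$, and consider the vectors

$$
\mathbf b_t=[1,t,\dots,t^{N-1}]^T,\qquad t=1,\dots,K+1.
$$

Any $N$ of them form an invertible Vandermonde matrix. In particular, since $N\ge2$, no two are proportional. The $(p,q)$ entry of $\mathbf b_t\mathbf b_t^H$ is $t^{p+q-2}$, so these $K+1$ matrices lie in the space of $N\times N$ Hankel matrices, whose dimension is $2N-1\le K$. One of them is therefore a linear combination of the others. Take its vector as $\mathbf a$, and the other $K$ vectors as the columns of $\mathbf A$. Then (A1) and (3) hold, and $\mathbf a$ is spurious. $\square$

### 3.2. Comparison with the rank arguments

Suppose that $\mathbf a\neq\mathbf 0$ satisfies (3) with $s$ nonzero coefficients. The proof in [1] moves $\min\{s,N\}$ of the terms to one side, determines the rank of their sum, and bounds the rank of the other side separately for $s\le N$ and for $N<s\le 2N-2$.

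That argument can be compressed by quoting Sylvester's inequality,

$$
\mathrm{rank}(\mathbf B\mathbf C)\ge\mathrm{rank}(\mathbf B)+\mathrm{rank}(\mathbf C)-s,\qquad \mathbf B\in\mathbb C^{N\times s},\ \mathbf C\in\mathbb C^{s\times N}.
$$

Factoring the right-hand side of (3) and computing the ranks of both factors gives $1\ge 2\min\{s,N\}-s$. The two cases then yield $s=1$ or $s\ge 2N-1$. This is brief on the page, but the difficulty of the theorem is to limit the cancellation among rank-one terms, and that is exactly what the quoted inequality asserts. A self-contained version must prove it too, for instance by applying the rank–nullity theorem to $\mathbf B$ and to its restriction to $\mathcal R(\mathbf C)$.

In (4) there is no cancellation to limit, because every term is nonnegative. The signs supply the partition of the columns, no rank of a sum or product is estimated, and the overdetermined and underdetermined cases need no separate treatment. Beyond (A1), the argument uses only that a subspace is determined by its orthogonal complement and that $\mathbb C^N$ has dimension $N$.

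The argument also gives more information than the bound on $s$. For any $K$, every expansion (3) of a spurious solution has at least $N$ coefficients with positive real part and at least $N-1$ with negative real part. The rank arguments retain one advantage: they extend to non-Hermitian products and to arbitrary fields. Theorem 1 requires neither extension.

For necessity, [1] selects $2N$ angles, checks that they give two orthogonal bases, and exhibits the coefficients. The Hankel count needs no special nodes and no coefficients. It covers every $K\ge2N-1$ at once, with a real mixing matrix.

## 4. Conclusion

For exact covariances and under (A1) and (A2), the threshold of the KR subspace criterion follows from comparing the zeros of two sums of squares. For a spurious solution, the columns with positive coefficients must span $\mathbb C^N$. The columns with negative coefficients, together with the solution itself, must do the same. This takes $2N-1$ columns, and for $N\ge 2$ real Vandermonde vectors attain that number.

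## Appendix A. Necessity does not hold matrix by matrix

**Fact 1.** *Let $N=3$ and $K=5=2N-1$, and assume (1) and (A2). The matrix*

$$
\mathbf A=\begin{bmatrix}1&0&0&1&1\\0&1&0&1&1+j\\0&0&1&1&1-j\end{bmatrix}
$$

*satisfies (A1), and Criterion 1 has no spurious solution for it.*

**Proof.** Up to sign, each $3\times3$ minor is $1$, an entry of the last column, or the difference of two different entries of that column. All of these are nonzero, so (A1) holds.

Suppose that $\mathbf a$ is spurious, and let $\mathbf H=\mathbf a\mathbf a^H$. Taking the Hermitian part of (3) gives $\mathbf H=\sum_k\beta_k\mathbf a_k\mathbf a_k^H$. By (6), all five $\beta_k$ are nonzero. We have

$$
H_{12}=H_{31}=\beta_4+(1-j)\beta_5,\qquad H_{23}=\beta_4+2j\beta_5,
$$

and hence

$$
\mathrm{Im}(H_{12}H_{23}H_{31})=2\beta_5(\beta_4^2+2\beta_4\beta_5)-2\beta_4(\beta_4\beta_5+\beta_5^2)=2\beta_4\beta_5^2\ne0 .
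$$

But $\mathbf H=\mathbf a\mathbf a^H$ implies $H_{12}H_{23}H_{31}=H_{11}H_{22}H_{33}$, which is real. This is a contradiction. $\square$

## Appendix B. The number of columns of $\mathbf U_s$

In [1], $\mathbf U_s$ is written with $K$ columns, on the strength of the following known fact, which is quoted there from [13]. The sign argument proves it as well.

**Fact 2.** *If (A1) holds and $K\le2N-1$, then the columns of $\mathbf A^*\odot\mathbf A$ are linearly independent.*

**Proof.** A nontrivial dependence is an instance of (3) with $\mathbf a=\mathbf 0$. Scale it so that some $\alpha_k$ equals $1$; then $P\neq\emptyset$. The derivation of (5) still applies, so the columns indexed by $P$ and those indexed by $Q$ have the same nonzero span. Each class thus contains a column that is a combination of the columns in the other class. By (A1), $|P|\ge N$ and $|Q|\ge N$, so $K\ge2N$. $\square$

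Under (A1) and (A2), the matrix $\mathbf U_s$ of Section 2.2 therefore has exactly $K$ columns when $K\le 2N-1$, as in [1]. For larger $K$ it may have fewer. Appending further singular vectors only enlarges its range, so the spurious solution constructed in Section 3.1 remains spurious under that convention too.
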